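\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newenvironment{algo}{\par\medskip\noindent\begin{minipage}{\textwidth}\hrule\medskip}{\medskip\hrule\end{minipage}\par\medskip}
\newcommand{\para}[1]{\par\medskip\noindent\textbf{#1}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}

\title{Online Combinatorial Allocations and Auctions from Samples:\\ Two Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
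\maketitle

\begin{abstract}
D\"utting, Kesselheim, Lucier, Reiffenh\"auser, and Singla proved that one sample per buyer is enough to allocate $m$ items online to $n$ XOS buyers with a constant competitive ratio. Cristi and Zhang, and Kaplan and Naori, recently reached the optimal ratio $2$. Both of the new proofs track the conditional probability that an item is still available by induction, and then offset that probability with a randomized filter.

We give a proof of the ratio $2$ that needs neither the induction nor the filter. Buyers request bundles as in these two papers, and requests are served first come, first served. One fair coin decides whether all items are released at the start, or each item is released only after its owner in the optimal allocation of the sample has passed. The analysis consists of one symmetry and one partition of the items, and it holds in the Game of Googol model.

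We also give a short proof of the second theorem of D\"utting et al., on $(2+\epsilon)$-competitive posted prices from polynomially many samples. It suffices to move each price one step up when the item sells and one step down when it does not, on $O(m/\epsilon^3)$ samples.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

In online combinatorial allocation, a seller holds $m$ items and meets $n$ buyers one after another. Each buyer has a valuation over bundles, drawn independently from their own distribution, and must be served before the next one appears. For XOS valuations with known distributions, posted prices recover half of the expected optimal welfare \cite{FGL15}. No algorithm does better, even with one item \cite{KS77}.

D\"utting, Kesselheim, Lucier, Reiffenh\"auser, and Singla \cite{DKL24} showed that samples can replace knowledge of the distributions. Their main theorem gives a $576$-competitive algorithm from a single sample per buyer. Its proof combines a greedy algorithm with rounded prices, a secretary argument, a tree-coloring argument, a supermartingale, and a reduction from two samples to one. Cristi and Zhang \cite{CZ26} and Kaplan and Naori \cite{KN26} have since obtained the ratio $2$ by much shorter arguments; that of \cite{CZ26} is the simplest we know of. Most of the work in both goes into deciding how often to refuse a buyer an item that is still available. This suggests a question:

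\begin{quote}
\emph{Can the sample itself tell us when to withhold an item, so that no probability has to be tracked or corrected?}
\end{quote}

We show that it can. This note has two parts:
\begin{enumerate}
\item \emph{Online Combinatorial Allocation:} Our main contribution is a direct proof of the single-sample theorem, with the optimal constant.
\item \emph{Posted-Price Mechanisms:} By a separate elementary argument, we prove the theorem of \cite{DKL24} on truthful mechanisms from polynomially many samples.
\end{enumerate}
Both guarantees were known. What we contribute are simpler algorithms and proofs, and neither proof invokes an earlier result.

\subsection{Attenuation and Delayed Release for a Single Item}

Suppose there is one item, and the buyers request it independently with known probabilities $q_1,\dots,q_n$ that sum to at most $1$. Here are two ways to grant every request with probability $1/2$.

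\para{Attenuation.}
If the item is still there, grant the request of buyer $i$ with probability $1/(2-\sum_{k<i}q_k)$. By induction, the item reaches buyer $i$ with probability $1-\frac12\sum_{k<i}q_k$, and the product of these two numbers is $1/2$. This is the scheme of Alaei \cite{Ala14}; see also \cite{EFGT20}. The algorithms of \cite{CZ26,KN26} simulate a conditional version of it.

\para{Delayed Release.}
Release the item at the start with probability $1/2$, just after buyer $k$ with probability $q_k/2$, and otherwise never. Grant the first request that follows the release. Buyer $i$ finds the item on offer with probability
\begin{equation}\label{eq:single}
\frac12\Big(\prod_{\ell<i}(1-q_\ell)+\sum_{k<i}q_k\prod_{k<\ell<i}(1-q_\ell)\Big)=\frac12,
\end{equation}
because either nobody requested the item before $i$, or some buyer $k$ was the last to do so. Dughmi, Livanos, and Nuti \cite[Section~3.3]{DLN26} use a rule of this form, and this identity, for single-item contention resolution from two samples. We follow this second route.

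\subsection{Online Combinatorial Allocation}

\begin{theorem}\label{thm:single}
For independent XOS buyers, there is a $2$-competitive online allocation algorithm that uses one sample from each buyer's distribution. The same holds in the Game of Googol model.
\end{theorem}

This is \cite[Theorems~1.1 and~3.1]{DKL24} with $2$ in place of $576$. It covers submodular valuations, since these are XOS.

\para{Requests.}
We form requests as in \cite{CZ26,KN26}. Buyer $i$ requests their bundle in the offline optimum of a hybrid profile. This profile contains the real valuation of $i$, the samples of all later buyers, and a fresh random choice between sample and real valuation for each earlier buyer.

\para{Release Times from the Sample.}
Identity \eqref{eq:single} assumes that the requests are independent of one another and of the release time. With a single sample, the requests are correlated, and there is no spare sample from which to draw release times. Our observation is that independence is unnecessary if we read the release times off the optimal allocation of \emph{the same sample}. Given everything that is requested after buyer $k$, the bundle of $k$ in that allocation has the same distribution as the request of $k$. We may therefore replace ``released after $k$ and not requested since'' by ``last requested by $k$,'' and this is all that \eqref{eq:single} needs.

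\para{Comparison with Prior Proofs.}
The proof in \cite{CZ26} establishes two conditional probability formulas by a joint induction over the buyers. It shows that a request is conditionally independent of the available items, and it produces the attenuation factor from a geometrically distributed number of further offline computations. The argument in \cite{KN26} has the same outline. These steps are all absent here. As a by-product, our algorithm attains the exact ratio $2$ with $n+1$ offline computations in the worst case, where \cite{CZ26} uses $2n$ in expectation.

\subsection{Posted-Price Mechanisms}

\begin{theorem}\label{thm:prices}
For independent XOS buyers and every $\epsilon\in(0,1]$, there is a truthful $(2+\epsilon)$-competitive posted-price mechanism that uses $O(m/\epsilon^3)$ samples from each buyer's distribution.
\end{theorem}

This gives \cite[Theorem~1.2]{DKL24}. The original proof seeks prices at which every item sells with probability $1/2$. It uses Kakutani's theorem for their existence, a VC-dimension bound to learn them, and a limit of perturbations to handle ties.

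\para{Walking Prices.}
Rubinstein and Singla \cite{RS26} avoid the fixed point. They estimate a price scale, run one online learner per item on the samples, and post the prices of a random round. With smoothed prices, a notion of calibration, and regret minimization, they need only $O(\log\log m)$ samples for constant $\epsilon$, far fewer than we do. We keep their outline, but our learner is the classical up-and-down rule \cite{DM48}. To analyze it, we only have to pair each step down with a step up.

\subsection{Further Related Work}

\noindent\textbf{Prophet Inequalities from Samples.}
The sample model goes back to Azar, Kleinberg, and Weinberg \cite{AKW14}. Rubinstein, Wang, and Weinberg \cite{RWW20} obtained the ratio $2$ for one item from one sample. The two-sided Game of Googol is due to Correa, Cristi, Epstein, and Soto \cite{CCES20}.

\para{Combinatorial Valuations.}
Constant single-sample ratios for matchings appear in \cite{CDF22,KNR22}. Chawla and Dang \cite{CD26a} improved the XOS ratio from $576$ to $6\sqrt3$ by a reduction to single-item prophet inequalities. They later obtained a constant ratio for subadditive buyers \cite{CD26b}.

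%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}

\noindent\textbf{Online Allocation.}
A profile $\bv=(v_1,\dots,v_n)$ lists a valuation $v_i\colon 2^{[m]}\to\mathbb{R}_+$ for each buyer. An allocation gives the buyers disjoint bundles, and its welfare is the sum of their values. We write $A(\bv)=(A_1(\bv),\dots,A_n(\bv))$ for an allocation of maximum welfare, with ties broken in a fixed way, and $\OPT(\bv)$ for its welfare. As in \cite[Section~2]{DKL24}, an adversary fixes the arrival order in advance, this order is known, and we number the buyers accordingly.

\para{Competitive Ratio.}
The real profile $\br$ and the samples are independent draws from an unknown distribution $D=D_1\times\dots\times D_n$. The algorithm sees the samples first. It then learns $r_1,r_2,\dots$ in turn, and irrevocably gives buyer $i$ a bundle $\ALG_i$ on learning $r_i$. It is \emph{$\alpha$-competitive} if $\E[\sum_i r_i(\ALG_i)]\ge\E[\OPT(\br)]/\alpha$. Expectations are over $\br$, the samples, and the algorithm's coins, and we assume $\E[\OPT(\br)]<\infty$.

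\para{Game of Googol.}
Here the adversary fixes a \emph{pair} of valuations for each buyer $i$. Independent fair coins make one member of each pair the sample $s_i$ and the other the real valuation $r_i$. A ratio that holds for all pairs also holds with one sample from $D$. Indeed, if pair $i$ consists of two independent draws from $D_i$, then $\bs$ and $\br$ are independent draws from $D$, and we can average over the pairs.

\para{XOS Valuations.}
A valuation $v$ is XOS if it is the maximum of finitely many nonnegative additive functions. Given a bundle $B$, take a function attaining the maximum at $B$ and set it to zero outside $B$. This yields a nonnegative additive function $a$ with
\begin{equation}\label{eq:xos}
a([m])=v(B)\qquad\text{and}\qquad a(C)\le v(B\cap C)\quad\text{for all }C\subseteq[m].
\end{equation}
We call the lexicographically smallest nonnegative additive function satisfying \eqref{eq:xos} the \emph{supporting function} of $v$ on $B$.

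\para{Posted Prices.}
At item prices $\bp\in\mathbb{R}_+^m$, each buyer $i$ in turn takes a bundle $B$ of unsold items that maximizes the utility $v_i(B)-\sum_{j\in B}p_j$. Ties follow a fixed order on bundles in which $\emptyset$ comes first, so a buyer who takes anything has positive utility. If $\bp$ is chosen without looking at the real valuations, this mechanism is truthful.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Online Allocation from a Single Sample}

Throughout this section we work in the Game of Googol with fixed pairs of XOS valuations. Theorem~\ref{thm:single} follows from the next statement by summing over the buyers.

\begin{theorem}[Buyer-wise form of Theorem~\ref{thm:single}]\label{thm:buyer}
The Delayed Release Algorithm below satisfies $\E[r_i(\ALG_i)]\ge\frac12\,\E[r_i(A_i(\br))]$ for every buyer $i$.
\end{theorem}

\subsection{Delayed Release Algorithm and Its Analysis}

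\begin{algo}
\textbf{Delayed Release Algorithm.} Given the sample $\bs$, let $S_k=A_k(\bs)$ for $k\in[n]$.
\begin{enumerate}
\item Toss one fair coin. On heads, release all items now. On tails, release nothing now, and release $S_k$ just after buyer $k$ has been served, for each $k$.
\item When buyer $i$ arrives:
\begin{itemize}
\item For each $\ell<i$, pick $x^i_\ell$ from $\{s_\ell,r_\ell\}$ with a fresh fair coin. Form the profile
\[
\bx^i=(x^i_1,\dots,x^i_{i-1},\;r_i,\;s_{i+1},\dots,s_n).
\]
\item Buyer $i$ \emph{requests} $T_i=A_i(\bx^i)$, and receives all items of $T_i$ that have been released and not yet given away.
\end{itemize}
\end{enumerate}
\end{algo}

The algorithm is online and gives out each item at most once. The profiles $\bs,\bx^1,\dots,\bx^n$, and hence the requests, are independent of the coin in Step~1. The analysis needs one lemma.

\begin{lemma}\label{lem:swap}
For every $k\in[n]$, the tuples $(\bs,\bx^{k+1},\dots,\bx^n)$ and $(\bx^k,\bx^{k+1},\dots,\bx^n)$ have the same distribution.
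\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:buyer}]
Fix $i$, and let $a$ be the supporting function of $r_i$ on $T_i$. Note that $a$ is determined by $\bx^i$. For $0\le k<i$, let $U_k=\bigcup_{k<\ell<i}T_\ell$ be the set of items requested strictly between $k$ and $i$.

An item goes to the first buyer who requests it after its release. So on heads, buyer $i$ receives the part of $T_i$ that lies in $[m]\setminus U_0$. On tails, buyer $i$ receives the part of $T_i$ that lies in the disjoint union of the sets $S_k\setminus U_k$ for $1\le k<i$. Hence, by \eqref{eq:xos},
\begin{align*}
2\,\E[r_i(\ALG_i)]
&\ge \E\big[a([m]\setminus U_0)\big]+\sum_{k=1}^{i-1}\E\big[a(S_k\setminus U_k)\big]\\
&= \E\big[a([m]\setminus U_0)\big]+\sum_{k=1}^{i-1}\E\big[a(T_k\setminus U_k)\big]
\;=\;\E\big[a([m])\big].
\end{align*}
The first equality applies Lemma~\ref{lem:swap} to each term: $a$ and $U_k$ are determined by $\bx^{k+1},\dots,\bx^i$, and replacing $\bs$ by $\bx^k$ turns $S_k$ into $T_k$. The second holds because the sets in that line partition $[m]$: before buyer $i$, an item was either never requested, or was last requested by exactly one $k$.

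Finally, $a([m])=r_i(T_i)$ is the value of buyer $i$ in the optimal allocation of $\bx^i$. By Lemma~\ref{lem:swap}, $\bx^i$ is distributed as $\bs$, and hence as $\br$. So $\E[a([m])]=\E[r_i(A_i(\br))]$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:swap}: Swapping Sample and Hybrid}

Whichever member of pair $\ell$ is the sample, a fresh pick from $\{s_\ell,r_\ell\}$ is uniform on that pair. Thus all samples $s_\ell$ and all picks $x^i_\ell$ with $\ell<i$ are mutually independent, each uniform on its pair.

Condition on $s_{k+1},\dots,s_n$ and on the picks made in rounds $k+1,\dots,n$. This fixes $r_{k+1},\dots,r_n$, and with them $\bx^{k+1},\dots,\bx^n$. The profiles $\bs$ and $\bx^k$ have the same, fixed, last $n-k$ entries. In each of the two, the first $k$ entries are still independent and uniform on their pairs. So they have the same conditional distribution. \qed

\para{Other Offline Rules.}
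The proof of Theorem~\ref{thm:buyer} never uses that $A$ is optimal. Any deterministic offline $\beta$-approximation therefore gives a $2\beta$-competitive algorithm with $n+1$ calls. For example, the greedy $2$-approximation of \cite{DNS05} gives ratio $4$ in polynomial time with demand and XOS oracles. The algorithm also does not need to be told the arrival order, only which buyer is arriving.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Posted Prices from Polynomially Many Samples}

We now prove Theorem~\ref{thm:prices}. Write $W=\E[\OPT(\br)]$ and $h(\bv)=\max_i v_i([m])$, so that $h(\bv)\le\OPT(\bv)$. Set
\[
K=\lceil 6/\epsilon\rceil+3,\qquad L=mK^2,\qquad N=KL.
\]

\subsection{Up-and-Down Mechanism and Proof Overview}

\begin{algo}
\textbf{Up-and-Down Mechanism.} Given $K+N=O(m/\epsilon^3)$ sample profiles:
\begin{enumerate}
\item Let $\Delta$ be the largest value of $h$ on the first $K$ samples, and let $\eta=\Delta/L$. Give each item $j$ a counter $c_j^1=0$.
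\item For $t=1,\dots,N$, simulate the sale at prices $p^t_j=\eta c^t_j$ on a fresh sample $\bs^t$. Set $c^{t+1}_j=c^t_j+1$ if $j$ sells, and $c^{t+1}_j=\max\{c^t_j-1,0\}$ otherwise.
\item Choose $t\in[N]$ uniformly at random, and post $\bp^t$ to the real buyers.
\end{enumerate}
\end{algo}

The prices do not depend on $\br$, so the mechanism is truthful. For fixed prices $\bp$ and buyers drawn from $D$, let $\SW(\bp)$ be the expected welfare, and let $\pi_j(\bp)$ be the probability that $j$ sells. Our first lemma is the accounting of revenue and utility from \cite{FGL15}, which also underlies \cite{DKL24,RS26}.

\begin{lemma}\label{lem:account}
There are numbers $\mu_1,\dots,\mu_m\ge0$ with sum $W$ such that, for every $\bp$,
\[
\SW(\bp)\ge\sum_j\Big(\pi_j(\bp)\,p_j+\big(1-\pi_j(\bp)\big)(\mu_j-p_j)\Big).
\]
\end{lemma}

Accordingly, define the \emph{gain} of item $j$ in round $t$ to be $g^t_j=p^t_j$ if $j$ sells in that round, and $g^t_j=\mu_j-p^t_j$ otherwise. Although the mechanism does not know $\mu_j$, the average gain is nearly $\mu_j/2$ or more.

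\begin{lemma}\label{lem:pair}
For every item $j$, we have $\frac1N\sum_{t=1}^N\E[g^t_j]\ge\frac12\big(1-\frac2K\big)\mu_j-\frac12\E[\eta]$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:prices}]
Since $\bs^t$ is independent of $\bp^t$, Lemma~\ref{lem:account} gives $\E[\SW(\bp^t)]\ge\sum_j\E[g^t_j]$. Bounding a maximum by a sum gives $\E[\Delta]\le KW$, so $m\,\E[\eta]\le W/K$. By Lemma~\ref{lem:pair}, the expected welfare of the mechanism is
\[
\frac1N\sum_{t=1}^N\E[\SW(\bp^t)]\;\ge\;\frac12\Big(1-\frac2K\Big)W-\frac{W}{2K}\;=\;\frac{K-3}{2K}\,W\;\ge\;\frac{W}{2+\epsilon}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:account}: Revenue and Utility}

For $j\in A_i(\bv)$, let $w_j(\bv)$ be the weight of $j$ in the supporting function of $v_i$ on $A_i(\bv)$. Let $w_j(\bv)=0$ if $j$ is unallocated. The numbers $\mu_j=\E_{\bv\sim D}[w_j(\bv)]$ are nonnegative and sum to $W$.

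Run the sale at prices $\bp$ on $\bv\sim D$, and let $M_i$ be the set of items left for buyer $i$. Draw an independent $\bv'\sim D$ and put $\by=(v_i,\bv'_{-i})$. Then $\by$ has distribution $D$ and is independent of $M_i$. Buyer $i$ could take the items $j\in A_i(\by)\cap M_i$ with $w_j(\by)\ge p_j$. By \eqref{eq:xos}, the expected utility of buyer $i$ is therefore at least
\[
\sum_j\Pr[j\in M_i]\cdot\E_{\by\sim D}\big[\mathbf{1}\{j\in A_i(\by)\}\,(w_j(\by)-p_j)^+\big].
\]
Now use $\Pr[j\in M_i]\ge1-\pi_j(\bp)$ and sum over $i$. The expected total utility is at least
\[
\sum_j\big(1-\pi_j(\bp)\big)\,\E_{\by\sim D}\big[(w_j(\by)-p_j)^+\big]\;\ge\;\sum_j\big(1-\pi_j(\bp)\big)(\mu_j-p_j).
\]
Adding the expected revenue $\sum_j\pi_j(\bp)\,p_j$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:pair}: Pairing Ups with Downs}

Let $C=c^{N+1}_j$ be the final counter. For each level $c\ge0$, the moves between $c$ and $c+1$ alternate in direction, starting upward. Pair each move from $c+1$ down to $c$ with the preceding move from $c$ up to $c+1$. The gains of these two rounds add up to
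\[
\eta c+\big(\mu_j-\eta(c+1)\big)=\mu_j-\eta .
\]
Exactly $C$ upward moves remain unpaired, and their gains are nonnegative. In every other unpaired round the counter stays at $0$ and the gain is $\mu_j$. Hence
\begin{equation}\label{eq:pair}
\sum_{t=1}^N g^t_j\;\ge\;(N-C)\,\frac{\mu_j-\eta}{2}\;\ge\;\frac{(N-C)\,\mu_j}{2}-\frac{N\eta}{2}.
\end{equation}

It remains to bound $C$. A move up from a level $c\ge L$ is a sale at a price of at least $\Delta$. The purchaser has positive utility, so this requires $h(\bs^t)>\Delta$. Thus $C\le L+|\{t:h(\bs^t)>\Delta\}|$. By symmetry between $\bs^t$ and the first $K$ samples, $\Pr[h(\bs^t)>\Delta]\le1/(K+1)$. So $\E[C]\le L+N/K=2N/K$, and taking expectations in \eqref{eq:pair} proves the lemma. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Open Problems}

Lemma~\ref{lem:swap} uses that the arrival order is fixed before the samples are drawn, which is the model in which \cite{DKL24} state their theorems. It does not apply when the order may depend on the sample, so we do not reprove their corollary on order-oblivious secretary algorithms. Is there an equally short argument for that setting? Also, the Delayed Release Algorithm is not truthful. As far as we know, the question of \cite{DKL24} whether one sample allows a truthful $O(1)$-competitive mechanism is still open; \cite{RS26} achieve the ratio $O(\log\log m)$.

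\end{document}
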